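# Local Minimax Rates at the Zeros of Analytic Multivariate Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flat-top kernels estimate a very smooth density at, or nearly at, the rate $\sqrt N$. We study how far this rate can be improved at a point where the density vanishes. For classes defined by exponential decay of the characteristic function, we find the exponent of the local minimax risk at every zero of every density that satisfies the decay bound with a margin. The exponent is an analytic envelope of the real log canonical thresholds of the zeros. It is attained by a truncated flat-top estimator that knows the class but not the density. For band-limited classes we find the exponent when the density is a polynomial times a positive function that decays at most polynomially. Here distant zeros can determine the rate. As a consequence, in dimension $d\ge3$ the local risks over the two classes can differ by a power of $N$ at the same density, although the usual flat-top rates differ only by logarithms.

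*AMS subject classifications:* primary 62G07; secondary 62C20, 32S45.

*Key words and phrases:* band-limited density; flat-top kernel; Hellinger distance; log canonical threshold; mean squared error; rate of convergence.

## 1. INTRODUCTION

Let $X_1,\dots,X_N$ be a random sample from a continuous density $f$ on $R^d$, with characteristic function $\phi_f$, and let $|\cdot|$ be the Euclidean norm. Politis and Romano (1999) studied the estimator

$$\hat f(x)=\frac1{Nh^d}\sum_{i=1}^N\Omega\Big(\frac{x-X_i}{h}\Big),\tag{1}$$

where the Fourier transform of the square-integrable kernel $\Omega$ equals one near the origin. For a suitable bandwidth $h$, its mean squared error (MSE) is $O(\log^dN/N)$ if $\phi_f$ decays exponentially, which is their Condition $C_2$. It is $O(1/N)$ if $\phi_f$ has compact support, which is their Condition $C_3$. For the latter, band-limited, case see also Ibragimov and Khasminskii (1982) and Chacón *et al.* (2007).

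Politis and Romano state their MSE results for $f(x)>0$. They remark in their Section 3.1 that the limit distribution degenerates when $f(x)=0$. This raises the question of the best possible rate at a zero.

The risk at $f$ alone cannot answer it, because the constant estimator $0$ makes no error there. We therefore include the densities that cannot be reliably told apart from $f$. Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. For a class $\mathcal F$ containing $f$, put

$$R_N(T)=\sup\{E_g(T-g(x))^2:\ g\in\mathcal F,\ H^2(f,g)\le1/N\},\qquad R_N=\inf_TR_N(T).\tag{2}$$

This is a local version of the Hellinger modulus of Donoho and Liu (1991), in the spirit of Cai and Low (2015). We seek the order of $R_N$, and one estimator that attains it without knowing $f$ and without giving up the accuracy of (1) elsewhere.

The closest earlier work is that of Patschkowski and Rohde (2016). For Hölder smoothness $\beta\le2$ they obtain, up to logarithms, an error of order $N^{-\beta/(\beta+d)}$ where the density is that small. This anticipates our exponent for a double zero in one dimension, but for $d\ge2$ it is never smaller than $N^{-1/2}$. Ray and Schmidt-Hieber (2016) treat higher smoothness in one dimension, under a flatness condition that forces the derivatives to be small where the function is small. We assume no such condition, and the geometry of the zero set then becomes decisive.

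The relevant invariant is the real log canonical threshold. It is known in statistics through Watanabe (2009), where it describes singularities in the parameter space of a model. Here it is computed in the sample space. A zero with threshold $\lambda<1$ permits an error of $N^{-1/(1+\lambda)+o(1)}$, and this accuracy then spreads to other zeros by analytic continuation. We know of no earlier determination of these rates, and no earlier example of the second effect.

Section 2 defines the estimator and states the results. Section 3 gives examples and describes what is left open. The proofs are in Section 4.

## 2. A TRUNCATED FLAT-TOP ESTIMATOR AND ITS RATE AT A ZERO

Throughout, $\mathcal F$ is one of the following classes.

*Condition $C_2$.* $\mathcal F_2(A,K)$ consists of the densities $g$ with $|\phi_g(s)|\le Ae^{-K|s|}$ for all $s$.

*Condition $C_3$.* $\mathcal F_3(B)$ consists of the densities $g$ with $\phi_g(s)=0$ for $|s|\ge B$.

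Note that $\mathcal F_3(B)\subset\mathcal F_2(e^{KB},K)$ for every $K>0$. By Fourier inversion, members of $\mathcal F_2(A,K)$ are holomorphic in the tube
$$\mathcal T_K=\{z\in C^d:|\operatorname{Im}z|<K\},$$
and they are uniformly bounded on $\mathcal T_{K/2}$.

Politis and Romano truncate (1) from below at zero. We also truncate it from above, at a confidence limit constructed as follows. Let $D$ be the ball of radius $\log N$ about $x$, let $|D|$ be its volume, and put $\delta_N=1/(2N|D|)$. Let $\mathcal G_N\subset\mathcal F$ be a smallest $\delta_N$-net of $\mathcal F$ for the supremum norm on $D$. Record each observation outside $D$ as a symbol $*$. For $p\in\mathcal G_N$ define

$$\bar p=p+\delta_N\ \text{ on }D,\qquad \bar p(*)=1-\int_Dp+\delta_N|D|.$$

Let $\tilde p$ be a function $\bar p$ that maximizes the product of its values at the recorded observations. With $\epsilon_N=(2\log\#\mathcal G_N+4\log N+1)/N$ and $\sup\emptyset=0$, set

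$$U_N=\sup\Big\{g(x):g\in\mathcal F,\ \int_D(\sqrt g-\sqrt{\tilde p})^2\le\epsilon_N\Big\},\qquad T_N=\min\{\max(\hat f(x),0),\,U_N\}.\tag{3}$$

**LEMMA 1.** *We have $\epsilon_N=O(\log^{2d+1}N/N)$. For every $g\in\mathcal F$,*
$$P_g\{U_N\ge g(x)\}\ge1-N^{-2},\qquad E_g(T_N-g(x))^2\le E_g(\hat f(x)-g(x))^2+CN^{-2},$$
*where $C$ depends only on $\mathcal F$.*

Thus $T_N$ retains the flat-top rates throughout $\mathcal F$. To describe its behavior at zeros, define the *real log canonical threshold* and the *local exponent* of $f$ at $y\in R^d$ by

$$\lambda(y)=\sup\{a>0:f^{-a}\text{ is integrable near }y\},\qquad \gamma(y)=\frac1{1+\min(\lambda(y),1)}.\tag{4}$$

The number $\gamma(y)$ is rational and lies in $[1/2,1)$. It equals $1/2$ wherever $f(y)>0$.

Call a pair $(G,n)$ *admissible* if $n>0$, $G$ is holomorphic with $|G|\le1$ on $\mathcal T_K$, and $|G(y)|\le e^{-n\gamma(y)}$ for all $y\in R^d$. Define the envelope

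$$\gamma_K(x)=\inf\{-n^{-1}\log|G(x)|:\ (G,n)\text{ admissible}\}.\tag{5}$$

It is modeled on the extremal functions of pluripotential theory (cf. Klimek (1991)). Clearly $\gamma(x)\le\gamma_K(x)\le1$, and $\gamma_K(x)$ is nondecreasing in $K$.

**THEOREM 1.** *Let $\mathcal F=\mathcal F_2(A,K)$. Suppose that $f\in\mathcal F_2(A',K)$ for some $A'<A$, and that $f(x)=0$. Then*
$$R_N=N^{-2\gamma_K(x)+o(1)}\quad\text{and}\quad R_N(T_N)=N^{-2\gamma_K(x)+o(1)}.$$
*Moreover, $\gamma_K(x)=\gamma(x)$ if some polynomial is nonzero at $x$ and vanishes on $\{y:|y-x|\le K,\ \gamma(y)>\gamma(x)\}$.*

*Remark 1.* The last condition holds if all real zeros of $f$ are isolated, and hence always when $d=1$. For any given $f$ and $x$ it also holds when $K$ is small, since the set in question is then empty. In these cases the optimal MSE is $N^{-2/(1+\min(\lambda(x),1))+o(1)}$.

Under Condition $C_3$ we may let $K\to\infty$. Recall that $x$ is in the *Zariski closure* of $S\subset R^d$ if every real polynomial that vanishes on $S$ also vanishes at $x$.

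**THEOREM 2.** *Let $\mathcal F=\mathcal F_3(B)$, $f\in\mathcal F$ and $f(x)=0$.*

(a) *For every $K>0$, $R_N(T_N)\le N^{-2\gamma_K(x)+o(1)}$.*

(b) *Suppose that $f=Pq$, where $P\ge0$ is a polynomial, and $q$ is continuous with $q(y)\ge c(1+|y|)^{-\kappa}$ for some $c,\kappa>0$. Then $\gamma$ takes finitely many values. Put*
$$\gamma^*(x)=\max\{t:\ x\text{ is in the Zariski closure of }\{y:\gamma(y)\ge t\}\}.$$
*Then $\gamma_K(x)\to\gamma^*(x)$ as $K\to\infty$, and both $R_N$ and $R_N(T_N)$ equal $N^{-2\gamma^*(x)+o(1)}$.*

*Remark 2.* Every nonzero polynomial $P\ge0$ occurs in (b), for every $B$. Fix a Schwartz function $\eta\ge0$ with $\eta(0)>0$ whose Fourier transform is supported in $\{|s|<B\}$. For $\kappa>d+\deg P$, the function
$$q(y)=\int_0^1u^{\kappa-1}\eta(uy)\,du$$
is of exact order $(1+|y|)^{-\kappa}$ and has its spectrum in the same ball. A multiple of $Pq$ therefore belongs to $\mathcal F_3(B)$.

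The exponent $\gamma^*(x)$ can exceed $\gamma(x)$ even at an isolated zero of the simplest shape.

**THEOREM 3.** *Let $d\ge3$ and $r\ge1$ be integers, and let $B>0$, $0<K<1$ and $A>e^{KB}$. There is an $f\in\mathcal F_3(B)$, with $f(y)\asymp|y|^{4r}$ near the origin, such that at $x=0$*

$$R_N=\begin{cases}N^{-2/(1+\min(1,\,d/(4r)))+o(1)}&\text{for }\mathcal F=\mathcal F_2(A,K),\\[2pt] N^{-4r/(2r+1)+o(1)}&\text{for }\mathcal F=\mathcal F_3(B).\end{cases}$$

*Remark 3.* For $d=3$ and $r=1$ the two MSE exponents are $8/7$ and $4/3$. For $d=4r+1$ they are $1$ and $2-2/(2r+1)$. Since the exponents in Theorems 1 and 2 lie between $1$ and $2$, the gap approaches the largest possible one.

For isolated zeros we can also find the exact order of $R_N$. If $U$ is a sufficiently small ball about a zero $x$, and $\lambda=\lambda(x)$, then

$$v(t):=\operatorname{vol}\{y\in U:f(y)\le t\}\asymp t^\lambda\log^{m-1}(1/t)\qquad(t\to0)\tag{6}$$

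for an integer $1\le m\le d$. See Arnold *et al.* (1988, Chapter 7) or Watanabe (2009, Chapter 7).

**THEOREM 4.** *Let $\mathcal F=\mathcal F_3(B)$, $f\in\mathcal F$ and $f(x)=0$. If $d\ge2$, assume that $x$ is the only zero of $f$, and that $f(y)\ge|y|^{-\kappa}$ for some $\kappa$ and all large $|y|$. Then*

$$R_N\asymp\begin{cases}(N\log^{m-1}N)^{-2/(1+\lambda)}&\text{if }\lambda<1,\\ (N\log^mN)^{-1}&\text{if }\lambda=1,\\ N^{-1}&\text{if }\lambda>1.\end{cases}$$

*In particular, under these assumptions $R_N=o(1/N)$ if and only if $1/f$ is not integrable near $x$.*

## 3. DISCUSSION AND EXAMPLES

### 3.1. *Some Explicit Rates*

Table I takes $f$ proportional to $Pq$, as in Remark 2, and $x=0$. Its last row follows from Theorem 2 and the others from Theorem 4.

**TABLE I.** Local Minimax MSE under Condition $C_3$

| $P(y)$ | $d$ | $\lambda(0)$ | Order of $R_N$ |
|---|---|---|---|
| $y_1^2$ | $1$ | $1/2$ | $N^{-4/3}$ |
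| $y_1^2+y_2^2$ | $2$ | $1$ | $(N\log N)^{-1}$ |
| $y_1^2+\dots+y_d^2$ | $\ge3$ | $d/2$ | $N^{-1}$ |
| $(y_1^2+\dots+y_d^2)^r$ | $<2r$ | $d/(2r)$ | $N^{-4r/(2r+d)}$ |
| $(y_2-y_1^2)^2+y_1^6$ | $2$ | $2/3$ | $N^{-6/5}$ |
| $y_1^2y_2^2+y_1^6+y_2^6$ | $2$ | $1/2$ | $(N\log N)^{-4/3}$ |
| $y_1^2$ | any | $1/2$ | $N^{-4/3+o(1)}$ |

### 3.2. *The Flat-Top Estimator at a Zero*

A change of bandwidth does not in general produce these rates. If $f(x)=0$, the MSE of (1) at $f$ is at least

$$\frac1{Nh^d}\int\Omega^2(u)f(x-hu)\,du.$$

The integral is positive and continuous in $h>0$. If $f$ vanishes at $x$ to order $\nu$, Fatou's lemma bounds it below by a multiple of $h^\nu$ for small $h$. Hence, when $\nu\le d$, every bounded sequence of deterministic bandwidths gives an MSE of at least $c/N$. This applies to the last row of Table I for all $d\ge2$.

With the fixed bandwidth used under Condition $C_3$, $\sqrt N\hat f(x)$ has a nondegenerate normal limit even at a zero. The degeneracy mentioned in the Introduction thus requires $h\to0$.

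### 3.3. *Limitations*

The estimator (3) uses the constants that define $\mathcal F$, and we offer no efficient algorithm for it. It is shown to attain the optimal exponent, but not the exact orders of Theorem 4. The asymptotics are for fixed $f$ and are not uniform in $f$. For a band-limited density in dimension $d\ge2$ that is covered by neither Theorem 2(b) nor Theorem 4, we prove only the upper bound of Theorem 2(a).

## 4. TECHNICAL PROOFS

We take $x=0$. From Lemma 2 onward, constants $c,C>0$ may depend on $f$, on the class and on fixed auxiliary choices, but not on $g$, $N$ or $\epsilon$. We write $z\cdot z=\sum z_i^2$. Besides (6), three groups of known facts are used.

**(F1)** *Local resolution* (Hironaka (1964); see Atiyah (1970) and Watanabe (2009, Chapter 2)). Let $f\not\equiv0$ be real analytic on $R^d$. Each point has a neighborhood $W$ and a proper analytic map $\pi$, from a real analytic manifold onto $W$, that is an isomorphism off $f^{-1}(0)$. Each point of the manifold is the center of coordinates in which $f\circ\pi$ and the Jacobian of $\pi$ are nonvanishing analytic multiples of monomials $\prod u_i^{k_i}$ and $\prod u_i^{j_i}$.

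By a change of variables and properness, $\lambda(y)$ is the least ratio $\lambda_i=(j_i+1)/k_i$ among the faces $\{u_i=0\}$, $k_i>0$, that meet $\pi^{-1}(y)$. So $\gamma$ takes finitely many values on each compact set. It is upper semicontinuous by (4), which justifies Remark 1.

**(F2)** *Algebraic resolution* (Hironaka (1964)). Let $P\ne0$ be a real polynomial, and let $L$ be the hyperplane at infinity in projective $d$-space. There are a smooth projective variety $Y$ and a birational morphism $\pi$ from $Y$ to that space, both defined over $R$, such that $\pi$ is an isomorphism off $\{P=0\}\cup L$. The preimage of this set is a finite union of smooth divisors $E_i$, irreducible over $R$, with normal crossings. If $E_i$ has a real point, its complex points form a compact connected manifold.

At real points of $Y$ the monomial forms in (F1) hold for $P$, with integers $k_i,j_i$ attached to $E_i$. Call $E_i$ *finite* if $\pi(E_i)\not\subset L$. For a finite divisor, $k_i\ge1$ and $j_i\ge0$.

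**(F3)** *Plurisubharmonic (psh) functions* (Bedford and Taylor (1982); see Klimek (1991) and Guedj and Zeriahi (2017)). On a connected complex manifold, a sequence of nonpositive psh functions either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{loc}$ to a psh function. The upper limit of that subsequence is everywhere at most this function, and equals it off a locally pluripolar set. A nonempty open subset of $R^k$ is not locally pluripolar in $C^k$. A psh function that is bounded above extends across a proper analytic subset. On a compact connected manifold, every psh function is constant.

*Proof of Lemma 1.* Cover $D$ by $O(\log^dN)$ cubes of a small fixed size. On each cube, Cauchy's estimates show that every member of $\mathcal F$ is within $\delta_N/4$ of a Taylor polynomial of degree $O(\log N)$, with bounded coefficients after rescaling the cube. Rounding the $O(\log^dN)$ coefficients to $O(\log N)$ binary places gives $\log\#\mathcal G_N=O(\log^{2d+1}N)$.

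Give $*$ unit mass and put $g(*)=1-\int_Dg$, so that $g$ is the density of a recorded observation. Each $\bar p$ has total mass $1+1/N$, and at least one of them dominates $g$. Thus the likelihood ratio of $\tilde p$ to $g$ is at least one. For a fixed $\bar p$, Markov's inequality applied to the square root of its likelihood ratio shows that this ratio is at least one with probability at most

$$\Big(\int\sqrt{\bar pg}\Big)^N=\Big(1+\frac1{2N}-\frac{H^2(\bar p,g)}2\Big)^N\le e^{1/2-NH^2(\bar p,g)/2}.$$

Here the integrals are over $D\cup\{*\}$. By a union bound, the event

$$\int_D(\sqrt g-\sqrt{\tilde p})^2\le\epsilon_N\tag{7}$$

has probability at least $1-N^{-2}$. On this event $0\le g(0)\le U_N$, so truncation cannot increase the error. Off it, the error is at most $\sup_{p\in\mathcal F}p(0)<\infty$. Q.E.D.

All our lower bounds come from the next lemma, a form of Le Cam's two-point method.

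**LEMMA 2.** *Let $f(0)=0$, let $b\ge0$ be continuous with $\mu=\int b\le1$, and put $g=(f+b)/(1+\mu)$. Then*

$$H^2(f,g)\le2\mu^2+2\int\frac{b^2}{f+b},\qquad\text{and}\qquad\frac{b^2}{f+b}\le b^{1+a}f^{-a}\ \text{ a.e. for }0\le a\le1.\tag{8}$$

*If $g\in\mathcal F$ and $H^2(f,g)\le1/N$, then $R_N\ge b(0)^2/128$.*

*Proof.* We have $(\sqrt{f+b}-\sqrt f)^2\le b^2/(f+b)\le\min(b,b^2/f)$ and $H(f+b,g)=\sqrt{1+\mu}-1\le\mu$. This gives (8).

If $H^2(f,g)\le1/N$, the Hellinger affinity of the two joint densities is at least $(1-1/(2N))^N\ge1/2$. Their minimum therefore has integral at least $1/8$. Since $T^2+(T-g(0))^2\ge g(0)^2/2$, one of the two risks of any estimator $T$ is at least $g(0)^2/32$. Finally, $g(0)\ge b(0)/2$. Q.E.D.

The next lemma shows that closeness in Hellinger distance forces extra closeness at the zeros.

**LEMMA 3.** *Let $f\in\mathcal F_2(A,K)$ and $\rho>0$. If $g\in\mathcal F_2(A,K)$ and $\int_{|y|\le\rho+1}(\sqrt f-\sqrt g)^2\le\epsilon\le1/e$, then*

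$$|g(y)-f(y)|\le C\epsilon^{\gamma(y)}\log^C(1/\epsilon)\qquad\text{for all }|y|\le\rho.$$

*Proof.* We begin with an inequality on a cube. Let $F$ be holomorphic and bounded by a fixed constant on the polydisc of radius $3$ in $C^k$. Let $w$ be the absolute value of a fixed monomial. For every integer $l\ge1$,

$$\sup_{[-1,1]^k}|F|\le Cl^C\Big(\int_{[-1,1]^k}|F|w+2^{-l}\Big).\tag{9}$$

Indeed, on the cube $F$ is within $C2^{-l}$ of a polynomial $p$ of degree at most $l$ in each variable. By Markov's inequality for derivatives, $|p|\ge\frac12\sup|p|$ on a subcube of side $c/l^2$. The integral of $w$ over that subcube is at least $cl^{-C}$, and (9) follows. We always use $l=\lceil\log_2(1/\epsilon)\rceil$.

The Cauchy–Schwarz inequality gives $\int_{|y|\le\rho+1}|g-f|\le2\sqrt\epsilon$. Applying (9) to $g-f$ on finitely many small cubes, with $w=1$, proves the lemma wherever $\gamma(y)=1/2$.

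For the other points we use (F1). By compactness and properness, there are finitely many coordinate cubes $[-1,1]^d$ with the following properties:

- The monomial forms hold on each cube, and $\pi$ maps the cube into $\{|y|\le\rho+1\}$.
- The map $\pi$ extends holomorphically to the polydisc of radius $3$, with values in $\mathcal T_{K/2}$.
- Every zero $y$ with $|y|\le\rho$ lies in the image of a face $\{u_i=0\}$ of one of the cubes, with $\lambda_i=\lambda(y)$.

Fix such a face, say $u_1=0$. Write $u=(u_1,u')$, $k=k_1$, $j=j_1$, $w(u')=\prod_{i>1}|u_i|^{j_i}$ and $F=g\circ\pi$. Let $\delta=\epsilon^{1/(k+j+1)}$. Since $0\le g\le2f+2(\sqrt f-\sqrt g)^2$, a change of variables gives

$$\int_{|u_1|\le\delta}F(u)|u_1|^jw(u')\,du\le C(\delta^{k+j+1}+\epsilon)\le C\epsilon.$$

For fixed $u'$ and $|u_1|\le\delta$, $F$ is within $C\delta^k$ of its Taylor polynomial in $u_1$ of degree $k-1$. All norms on polynomials of this degree are equivalent. After rescaling, this gives

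$$F(0,u')\le C\delta^{-j-1}\int_{-\delta}^\delta F(u_1,u')|u_1|^j\,du_1+C\delta^k.$$

Consequently $\int F(0,u')w(u')\,du'\le C\delta^k=C\epsilon^{1/(1+\lambda_1)}$. Now (9) bounds $F$ on the whole face, where $f\circ\pi=0$. (For $d=1$ the face is a point and (9) is not needed.) Q.E.D.

**LEMMA 4.** *Let $f\in\mathcal F_2(A,K)$, $f(0)=0$ and $0<\beta<\gamma_K(0)$. There is a $\rho$ such that, for all small $\epsilon$, every $g\in\mathcal F_2(A,K)$ with $\int_{|y|\le\rho+1}(\sqrt f-\sqrt g)^2\le\epsilon$ satisfies $g(0)\le\epsilon^\beta$.*

*Proof.* Choose $\delta>0$ with $\beta<\gamma_K(0)-\delta(1+K^2)$. Put $\rho=\delta^{-1/2}$, $n=\log(1/\epsilon)$ and

$$\Delta(z)=(2\pi)^{-d}\int_{|s|\le2n/K}(\phi_g-\phi_f)(s)e^{-is\cdot z}\,ds.$$

Then $|\Delta|\le Cn^d$ on $\mathcal T_K$, and $|\Delta-(g-f)|\le C\epsilon$ on $R^d$. Define

$$G(z)=\Delta(z)\exp\{-\delta n(1+K^2+z\cdot z)\}.$$

For large $n$, the pair $(G,n)$ is admissible:

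- On $\mathcal T_K$ we have $\operatorname{Re}(z\cdot z)\ge-K^2$, so $|G|\le Cn^de^{-\delta n}\le1$.
- For real $|y|\le\rho$, Lemma 3 gives $|G(y)|\le Cn^Ce^{-\delta n}e^{-n\gamma(y)}\le e^{-n\gamma(y)}$.
- For real $|y|>\rho$, we have $|G(y)|\le Cn^de^{-\delta n}e^{-n}\le e^{-n\gamma(y)}$.

Thus $|G(0)|\le\epsilon^{\gamma_K(0)}$, and $g(0)\le\epsilon^{\gamma_K(0)-\delta(1+K^2)}+C\epsilon\le\epsilon^\beta$. Q.E.D.

*Proof of Theorem 1.* **Upper bound.** Let $g\in\mathcal F$ satisfy $H^2(f,g)\le1/N$, and suppose that (7) holds. By the triangle inequality, every density $g'$ entering the supremum in (3) satisfies $\int_D(\sqrt f-\sqrt{g'})^2\le9\epsilon_N$. For large $N$, $D$ contains the ball in Lemma 4. Both $T_N$ and $g(0)$ then lie in $[0,(9\epsilon_N)^\beta]$. Hence, for every $0<\beta<\gamma_K(0)$,

$$R_N(T_N)\le(9\epsilon_N)^{2\beta}+CN^{-2}\qquad\text{for large }N.\tag{10}$$

**Lower bound.** Let $(G,n)$ be admissible with $G(0)\ne0$, and write $|G(0)|=e^{-n\beta}$. Fix $\delta>0$. Put $l=\lceil\log N/(2n)\rceil$ and $\epsilon=e^{-2nl}$, so that $c/N\le\epsilon\le1/N$. Define

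$$b(z)=G(z)^l\,\overline{G(\bar z)}^{\,l}\,\epsilon^{\delta(1+K^2+z\cdot z)}.$$

This function is holomorphic on $\mathcal T_K$ and nonnegative on $R^d$. It satisfies $|b(z)|\le\epsilon^{\delta(1+|\operatorname{Re}z|^2)}$. Shift the Fourier integral to $\operatorname{Im}z=K's/|s|$ and let $K'\uparrow K$. This gives

$$\Big|\int b(y)e^{is\cdot y}\,dy\Big|\le C\epsilon^\delta e^{-K|s|}.$$

Since $A'<A$, the density $g$ of Lemma 2 belongs to $\mathcal F$ for large $N$.

On $R^d$ we have $b(y)\le\epsilon^{1/2+\delta+\delta|y|^2}$. Therefore $\mu^2=O(\epsilon^{1+2\delta})$ and $\int_{|y|>\delta^{-1/2}}b=O(\epsilon^{3/2})$.

Next let $|y_0|\le\delta^{-1/2}$. Choose $0<a<\min(\lambda(y_0),1)$ such that

$$(1+a)(\gamma(y_0)+\delta/2)\ge1+\delta/2.$$

There is a neighborhood of $y_0$, independent of $N$, on which $f^{-a}$ is integrable and, by continuity, $|G|\le e^{-n(\gamma(y_0)-\delta/2)}$. On this neighborhood $b\le\epsilon^{\gamma(y_0)+\delta/2}$, so the integral of $b^{1+a}f^{-a}$ over it is $O(\epsilon^{1+\delta/2})$.

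Finitely many such neighborhoods cover the ball. By (8), $H^2(f,g)=O(\epsilon^{1+\delta/2})$, which is at most $1/N$ for large $N$. Lemma 2 gives $R_N\ge cN^{-2\beta-2\delta(1+K^2)}$. We may take $\delta$ arbitrarily small and $\beta$ arbitrarily close to $\gamma_K(0)$. Together with (10), this proves both rate statements.

**The case $\gamma_K(0)=\gamma(0)$.** Let $Q$ be the polynomial in the statement. Fix $\delta>0$ and put

$$G(z)=Q(z)\exp\{-n(\gamma(0)+\delta)-n\,z\cdot z/(2K^2)\}.$$

Because $\gamma(0)\ge1/2$, for large $n$ we have $|G|\le1$ on $\mathcal T_K$ and $|G(y)|\le e^{-n}$ for real $|y|>K$. For real $|y|\le K$, either $Q(y)=0$, or $\gamma(y)\le\gamma(0)$ and $|G(y)|\le e^{-n\gamma(0)}$. So $(G,n)$ is admissible. Letting $n\to\infty$ gives $\gamma_K(0)\le\gamma(0)+\delta$. Q.E.D.

*Proof of Theorem 2.* The proof of (10) uses only Lemmas 1 and 4, and $\mathcal F_3(B)\subset\mathcal F_2(e^{KB},K)$. This proves (a).

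For (b), the thresholds of $f$ and $P$ agree. Take the resolution (F2). For each finite divisor let $S_i=R^d\cap\pi(E_i(R))$. As in (F1), $\lambda(y)=\min\{\lambda_i:y\in S_i\}$ at each zero $y$, so $\gamma$ takes finitely many values. Write $\tau=\gamma^*(0)$.

**Lower bound.** By the definition of $\tau$, there is a real polynomial $Q$ with $Q(0)\ne0$ that vanishes on $\{\gamma>\tau\}$. Choose an integer $k$ with $2k>\deg Q$, and put $Q_1=Q/(1+|y|^2)^k$. This function is real analytic on real projective space and vanishes on $L$.

Fix $0<a<1/\tau-1$, and note that $a<1$. In a chart of $Y(R)$, the measure $P^{-a}dy$ is comparable to $\prod|u_i|^{j_i-ak_i}du$. Suppose that an exponent $j_i-ak_i$ is at most $-1$. Then either $E_i$ lies over $L$, or $\lambda_i\le a$ and $S_i\subset\{\gamma>\tau\}$. In both cases $Q_1\circ\pi$ vanishes on $\{u_i=0\}$, and so is divisible by $u_i$. Since $Y(R)$ is compact, it follows that

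$$\int_{R^d}Q_1^{2l}P^{-a}<\infty\qquad\text{for a large integer }l.$$

With $\eta$ as in Remark 2, let $\psi$ be the density proportional to $Q^{2l}\eta$. It belongs to $\mathcal F_3(B)$, and $\psi(0)>0$. The rapid decay of $\eta$ and the lower bound on $q$ give $\int\psi^{1+a}f^{-a}<\infty$.

Take $b=t\psi$ in Lemma 2. Then $g\in\mathcal F$ and $H^2(f,g)\le Ct^{1+a}$, so $R_N\ge cN^{-2/(1+a)}$. Letting $a\uparrow1/\tau-1$ gives $R_N\ge N^{-2\tau-o(1)}$. By (a), this also shows that $\gamma_K(0)\le\tau$ for all $K$.

**Upper bound.** By (a), it remains to show that $\lim_K\gamma_K(0)\ge\tau$. This is immediate if $\tau=1/2$. It is also immediate if $d=1$, where finite sets are Zariski closed and $\gamma^*=\gamma$.

Otherwise, $\{\gamma\ge\tau\}$ is a finite union of sets $S_i$, and $0$ is in the Zariski closure of one of them. Fix that $i$. Let $E$ be the set of complex points of $E_i$ that do not lie over $L$. This is a compact connected complex manifold with a proper analytic subset removed. It is therefore connected, and by (F3) every psh function on $E$ that is bounded above is constant.

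By properness, $\pi(E)$ is a closed algebraic subset of $C^d$, and it contains $S_i$. The real and imaginary parts of its defining polynomials vanish on $S_i$, and hence at $0$. Thus $\pi(z_0)=0$ for some $z_0\in E$. The point $z_0$ need not be real.

Suppose that $\lim_K\gamma_K(0)<\beta<\tau$. For each integer $K$, choose a pair $(G_K,n_K)$ that is admissible for $\mathcal T_K$ and has $|G_K(0)|\ge e^{-n_K\beta}$. The functions

$$V_K=n_K^{-1}\log|G_K\circ\pi|$$

are psh and nonpositive on open sets that exhaust $E$. They satisfy $V_K(z_0)\ge-\beta$, and $V_K\le-\tau$ at all real points of $E$.

By (F3) and a diagonal argument, a subsequence converges in $L^1_{loc}(E)$ to a nonpositive psh function $V$ with $V(z_0)\ge-\beta$. This function is constant. The upper limit of the subsequence is therefore strictly below $V$ at every real point of $E$, so these points form a locally pluripolar set. But $E$ has a real point. In coordinates near it, the real points form an open subset of $R^{d-1}\subset C^{d-1}$. This contradicts (F3). Q.E.D.

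*Proof of Theorem 3.* Let

$$Z(y)=y_1^2(y_1-1)(y_1-2)+y_2^2+\dots+y_d^2,$$

and let $f$ be the density obtained from $P=Z^{2r}$ in Remark 2. The real zeros of $Z$ are the origin and a hypersurface $S$ contained in $\{1\le y_1\le2\}$. Near the origin $Z\asymp|y|^2$, so $\lambda(0)=d/(4r)$. The gradient of $Z$ does not vanish on $S$, so $\lambda=1/(2r)$ there.

We have $f\in\mathcal F_2(e^{KB},K)$, and no other zero lies within distance $K$ of the origin. Theorem 1 gives the first rate.

Now let $Q$ be a real polynomial vanishing on $S$. Restrict it to the plane $y_3=\dots=y_d=0$ and divide by $Z$ as a polynomial in $y_2$. The remainder has the form $Q_2(y_1)+y_2Q_3(y_1)$. For each $1<y_1<2$ it vanishes at two distinct values of $y_2$, so $Q_2=Q_3=0$. Since $Z(0)=0$, it follows that $Q(0)=0$. Thus the origin is in the Zariski closure of $S$, and $\gamma^*(0)=2r/(2r+1)$. Theorem 2 gives the second rate. Q.E.D.

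*Proof of Theorem 4.* Take $U$ small enough that the origin is the only zero in a neighborhood of its closure. Put

$$I(t)=\int_U\frac{dy}{f+t}=\int_0^\infty\frac{v(s)\,ds}{(s+t)^2}.$$

By (6), as $t\to0$,

$$I(t)\asymp\begin{cases}t^{\lambda-1}\log^{m-1}(1/t)&\text{if }\lambda<1,\\ \log^m(1/t)&\text{if }\lambda=1,\\ 1&\text{if }\lambda>1.\end{cases}$$

The claimed order is $t_N^2$, where $t_N^2I(t_N)=1/N$. Also, $1/f$ is integrable on $U$ exactly when $\lambda>1$.

**Lower bound.** There is a $\psi\in\mathcal F_3(B)$ with $\psi(0)>0$ and $\int_{U^c}\psi^2/f<\infty$. For $d\ge2$, take a multiple of $\eta$. For $d=1$, take a multiple of $f(y)/y^\nu$, where the even integer $\nu$ is the order of the zero. This function is nonnegative, integrable and entire of exponential type at most $B$, so it is band-limited by the Paley–Wiener theorem.

With $b=t\psi$, (8) gives $H^2(f,g)\le Ct^2I(t)$. Taking $t$ to be a small multiple of $t_N$ in Lemma 2 yields $R_N\ge ct_N^2$.

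**Upper bound.** If $\lambda>1$, use (1) with a small fixed $h$. It is unbiased, with variance $O(1/N)$ uniformly on $\mathcal F$.

Let $\lambda\le1$. Suppose that $g\in\mathcal F$, $H^2(f,g)\le1/N$ and $g(0)=t>0$. By Lemma 3, $t$ is small when $N$ is large. We claim that

$$H^2(f,g)\ge ct^2\int_{U\cap\{f\le\sqrt t\}}\frac{dy}{f+t}.\tag{11}$$

Cover the preimage of the closure of $U$ by finitely many cubes from (F1) whose images contain no other zero. Choose $\alpha>0$ with $\alpha\sum_ik_i<1/2$ in every cube. For small $t$, the inequality $f\circ\pi\le\sqrt t$ then forces $|u_i|\le t^\alpha$ for some $i$ with $k_i>0$. The face $u_i=0$ is mapped to the origin, so $(g-f)\circ\pi=t$ on it.

Fix the other coordinates, and fix an integer $M$ with $\alpha(M+1)\ge2$. For $|u_i|\le t^\alpha$, the function $(g-f)\circ\pi$ is within $Ct^2$ of a polynomial $p(u_i)$ of degree at most $M$, with $p(0)=t$.

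Consider one of the intervals $\pm[\delta/2,\delta]$, where $\delta=2^{-l}t^\alpha$ and $l\ge0$. For a small $c$ depending only on $M$, we have $|p|\ge ct$ on at least half of this interval. Otherwise, $|p|<ct$ at $M+1$ points separated by a fixed multiple of $\delta$, and Lagrange interpolation would give $|p(0)|<t$. On that half, for small $t$,

$$(\sqrt g-\sqrt f)^2\ge\frac{(g-f)^2}{4(f+|g-f|)}\ge\frac{c't^2}{f+t}.$$

Both $f\circ\pi$ and the Jacobian vary by bounded factors over the interval. Sum over the intervals, integrate over the other coordinates, and sum over the finitely many cubes and indices $i$. This proves (11).

The integral in (11) is at least $\int_0^{\sqrt t}v(s)(s+t)^{-2}ds$. By (6), this has the same order as $I(t)$ when $\lambda\le1$. Hence $t^2I(t)\le C/N$, and $g(0)\le Ct_N$ throughout the neighborhood in (2). The estimator $0$ now shows that $R_N\le Ct_N^2$. Q.E.D.

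## ACKNOWLEDGMENTS

The likelihood argument in Lemma 1 is a finite form of the standard bracketing argument for sieve estimators; cf. Wong and Shen (1995).
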